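# Group Capture Conditions for Saturated Slotted Aloha with Asymptotically Exponential Backoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many users keep the channel when slotted Aloha with backoff is unstable. There are $N$ saturated users, whose transmission probability $\beta(i)\in(0,1)$ after $i$ consecutive collisions satisfies $\beta(i+1)/\beta(i)\to1/b$, with $b>1$. Let $K$ be the smallest number of users that, on their own, keep the channel busy for a stationary fraction $B_K\ge 1/b$ of the slots. Without any decoupling approximation, we prove that: (i) the system is ergodic for $N\le K$ and, provided $B_K\ne1/b$, for no larger $N$; (ii) under the same proviso, for every $N>K$ the $K$ lowest backoff indexes converge in law to the $K$-user equilibrium, the others diverge in probability, and the lock-out time of a user has tail exponent $\log_b(1/B_K)$; (iii) under the geometric law $b^{-i-i_0}$ with $i_0>0$, the channel is either shared by all users or held by one at a time, so the group capture reported for this law does not occur; and (iv) every group size can be obtained by postponing the backoff. For geometric laws with a common base and individual offsets $i_0>1$, we show that the throughputs are exactly proportional to $1/(b^{i_0}-b)$.

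**Index Terms.** Slotted Aloha, exponential backoff, channel capture, Markov chain, ergodicity.

## I. Introduction

Aloha [1] lets many users share a channel without coordination: each transmits at random and repeats the packets that collide. When a user learns only the fate of its own packets, congestion is usually controlled by backoff. A user that has suffered $i$ consecutive collisions transmits with probability $\beta(i)$ in each slot, and a success resets $i$ to zero. The standard choice is exponential backoff (EB) with the geometric law

$$\beta(i)=b^{-i-i_0},\tag{1}$$

where $b>1$ is the base and $i_0$ the offset.

EB favors users that have just succeeded. With a small offset the system has no steady state, and some users keep the channel for long periods while the others are locked out. We ask *how many* users keep it. Can their number be other than one, does it depend on the population, and can it be set by design?

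### State of the Art

With an infinite population, Aldous [2] proved that binary EB is unstable at every arrival rate, and Goldberg and Lapinskas [3] proved instability for all backoff laws. Capture by one user among finitely many queues appears in the work of Håstad, Leighton and Rogoff [4].

Most results for saturated users rest on Bianchi's decoupling assumption [5], [6]. Within it, Cho and Jiang [7] derive power-law delays, and Ramaiyan, Kumar and Altman [8] study users with different parameters. For large populations, the latter predict throughput ratios and the starvation of the class with the larger base.

The exact saturated chain with law (1) was studied by Barletta and Borgonovo [9], who place the ergodicity threshold at $i_0=1$. They also state that the $r$-th lowest of the $N$ indexes, $r\ge2$, has a limiting distribution whenever $i_0>1/(N-r+1)$ [9, Th. IV.5]. The channel would then be captured by a group that grows with the offset.

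The closest work is by Combes, Mathieu and Bonald [10], who also consider law (1) and interpret capture as implicit admission control. They settle the case $N=2$. For $N>2$, with $B_k$ the stationary busy probability of $k$ users, they prove ergodicity if $B_1,\dots,B_{N-1}<1/b$, and non-ergodicity if $B_{N-1}>1/b$. The second condition presupposes that $N-1$ users are stable. These theorems therefore stop at the first unstable population, and they do not give the long-run state of an unstable system.

### Contributions

We consider every law with values in $(0,1)$ and $\beta(i+1)/\beta(i)\to1/b<1$. Let $K$ be the first $k$ with $B_k\ge1/b$. Leaving aside the tie $B_K=1/b$, we prove that every population $N>K$ is non-ergodic and that exactly $K$ users hold the channel. We identify the limit law of the ordered indexes, the almost sure throughput, and the tail exponents of the lock-out times. The group size and the throughput do not depend on $N$.

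For law (1) with $i_0>0$ we also resolve the tie, and find $K=\infty$ for $i_0>1$ and $K=1$ otherwise. This confirms the ergodicity threshold of [9] by an independent proof, but disproves the group capture stated there. Groups do form when the backoff starts only after a few collisions, and we give explicit laws for every $K$.

Finally, we treat geometric laws with individual bases and offsets above one. Except at a tie, we determine which users are locked out. With a common base, the throughput ratio predicted in [8] for large decoupled populations turns out to be exact for the true chain, for every $N$.

The method adapts the average Lyapunov functions and invasion rates of population dynamics [11]–[13], which are related to the induced chains of [14]. Here the role of the logarithmic density is played by $1/\beta$, whose jumps are unbounded.

### Organization

Sec. II defines the model. Sec. III gives conditions under which a set of users is admitted and the others are excluded. Sec. IV contains the results for identical users, and Sec. V those for different users. Sec. VI concludes. Two probabilistic estimates are proved in the appendices.

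## II. Backoff Model

### Notation

We write $[N]=\{1,\dots,N\}$, and $\mu(f)$ for the mean of $f$ under $\mu$. Vectors are in bold. The state at the start of slot $t$ is $\mathbf X_t=(X_1(t),\dots,X_N(t))$, and its ordered entries are $X_{(1)}(t)\le\dots\le X_{(N)}(t)$. For a transition kernel $P$, the drift of $f$ is $\mathsf Df=Pf-f$.

Two standard results are used. By Foster's theorem [14], an irreducible chain is positive recurrent if some nonnegative function has finite drift everywhere and drift at most $-\delta<0$ outside a finite set. By the martingale strong law [15, Th. 2.18], the averages of martingale differences bounded in $L^p$, $p>1$, tend to zero almost surely (a.s.).

### Asymptotically Exponential Backoff Model

Each user always has a packet. In slot $t$, user $j$ transmits with probability $\beta_j(X_j(t))\in(0,1)$, independently of the others given the state. A lone transmitter succeeds and resets its index to zero. If several users transmit, each of them increases its index by one. The initial state is fixed and arbitrary. We call $W_j(i)=1/\beta_j(i)$ the *window*, and assume throughout that

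$$\lim_{i\to\infty}\frac{W_j(i+1)}{W_j(i)}=b_j\in(1,\infty).\tag{2}$$

This includes law (1) with $i_0>0$. The probabilities of a busy slot and of a success by user $j$ are

$$B(\mathbf x)=1-\prod_l\bigl(1-\beta_l(x_l)\bigr),\qquad s_j(\mathbf x)=\beta_j(x_j)\prod_{l\ne j}\bigl(1-\beta_l(x_l)\bigr).\tag{3}$$

For $A\subseteq[N]$, *system $A$* is the chain in which only the users of $A$ are present. Idle slots make it aperiodic. If $|A|\ge2$ it is irreducible: to reach $\mathbf x$, let all users collide $\max_jx_j$ times, and let user $j$ transmit alone when $x_j$ of these collisions remain.

We call $A$ *ergodic* if system $A$ has a stationary distribution $\pi_A$, which is then unique, and we put $B_A=\pi_A(B)$. The empty set and all singletons are ergodic, with $B_\emptyset=0$ and $B_{\{j\}}=\beta_j(0)$.

## III. Preliminary Results

To describe locked-out users we allow the index $\infty$, with $\beta_j(\infty)=0$ and $W_j(\infty)=\infty$. The state space becomes the compact set $\Omega=\{0,1,\dots,\infty\}^N$, and

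$$Pf(\mathbf x)=\sum_{S\subseteq[N]}p_S(\mathbf x)\,f(\Phi_S\mathbf x).\tag{4}$$

Here $p_S$ is the probability that $S$ is the set of transmitters, and $\Phi_S$ is the resulting update. Both are continuous, so $P$ preserves continuity, and also upper semicontinuity of bounded functions.

The *face* $\Omega_A$ is the set of states whose finite coordinates are exactly those in $A$. The chain never leaves a face, and on $\Omega_A$ it is system $A$. We regard $\pi_A$ as a measure on $\Omega_A$. All limits of measures are weak limits on $\Omega$.

**Lemma III.1.** *The invariant probability measures of $P$ are the mixtures of the $\pi_A$ with $A$ ergodic. If $t_n\to\infty$ and $\mathbf x_n\in\Omega$, every limit point of $P^{t_n}(\mathbf x_n,\cdot)$ is invariant. Almost surely, so is every limit point of the empirical measures $t^{-1}\sum_{u<t}\delta_{\mathbf X_u}$.*

*Proof:* The first claim holds because the faces are absorbing and partition $\Omega$.

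A slot is idle with probability at least $\eta=\prod_j(1-\max_i\beta_j(i))>0$. Hence $P=\eta I+(1-\eta)Q$ for some kernel $Q$, and $P^t$ is a binomial mixture of powers of $Q$. The total variation distance between the binomial laws with $t$ and $t+1$ trials tends to zero. Thus $P^{t+1}f-P^tf\to0$ uniformly for bounded $f$. Taking $f$ continuous proves the second claim.

For the third, apply the martingale strong law to $f(\mathbf X_{u+1})-Pf(\mathbf X_u)$, for a countable dense set of continuous $f$. ∎

**Lemma III.2.** *Let $\Gamma$ be a closed union of faces. Let $g$ be bounded and upper semicontinuous, with $\pi_A(g)<0$ for every ergodic $A$ such that $\Omega_A\subseteq\Gamma$. Then there are $\delta>0$, an open set $O\supseteq\Gamma$ and a bounded function $h$ such that $g+\mathsf Dh\le-\delta$ on $O$. If $g$ is continuous, so is $h$.*

*Proof:* Suppose that for every $n$ some $\mathbf x_n\in\Gamma$ has $P^ng(\mathbf x_n)\ge0$. A limit point $\mu$ of $P^n(\mathbf x_n,\cdot)$ is invariant and carried by $\Gamma$. Semicontinuity gives $\mu(g)\ge0$, contrary to the hypothesis.

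So $P^ng<0$ on $\Gamma$ for some $n$, and it attains there a maximum $-2\delta<0$. Take $O=\{P^ng<-\delta\}$ and $h=\sum_{t<n}P^tg$, for which $g+\mathsf Dh=P^ng$. ∎

Call a real function $f$ on a face *tame* if $\mathsf E_{\mathbf x}|f(\mathbf X_1)-f(\mathbf x)|$ is bounded on that face. Bounded functions are tame, and so are finite linear combinations and minima of tame functions. Part (b) of the next lemma is Tweedie's criterion [16].

**Lemma III.3.** *Let $A$ be ergodic and $f$ tame on $\Omega_A$.*

*(a) We have $\pi_A(\mathsf Df)=0$.*

*(b) If $|A|\ge2$ and $\mathsf Df\ge0$ outside a finite subset of $\Omega_A$, then $f$ is bounded above.*

*Proof:* (a) Let $f_R$ be $f$ truncated to $[-R,R]$. Then $\pi_A(\mathsf Df_R)=0$. The functions $\mathsf Df_R$ are uniformly bounded and converge pointwise to $\mathsf Df$.

(b) Let $\tau$ be the hitting time of the finite set $F$, taken nonempty. Then $\mathsf E_{\mathbf x}\tau<\infty$. The submartingale $f(\mathbf X_{t\wedge\tau})$ is dominated by $|f(\mathbf x)|+\sum_{u<\tau}|f(\mathbf X_{u+1})-f(\mathbf X_u)|$, which is integrable by tameness. Therefore $f(\mathbf x)\le\max_Ff$. ∎

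**Lemma III.4.** *The window $W_j(x_j)$ is tame where it is finite, and its drift extends to a continuous function $g_j$ on $\Omega$. For ergodic $A$,*

$$\pi_A(g_j)=\begin{cases}0,&j\in A,\\ b_jB_A-1,&j\notin A.\end{cases}\tag{5}$$

*If $W_j(i)=w_jb_j^{\,i}$ for all $i$, and $j\in A$, then*

$$(w_j-b_j)\,\pi_A(s_j)=1-b_jB_A.\tag{6}$$

*Proof:* The window can change only if user $j$ transmits, which has probability $1/W_j(x_j)$. By (2), the change is at most a constant times $W_j(x_j)$. This proves tameness.

Some user other than $j$ transmits with probability $B-s_j$. The drift is therefore

$$g_j=(B-s_j)\frac{W_j(x_j+1)}{W_j(x_j)}+W_j(0)\,s_j-1.\tag{7}$$

By (2) this extends continuously, with value $b_jB-1$ when $x_j=\infty$. Lemma III.3(a) now gives (5). If the ratio in (7) is constant, then $g_j=b_jB-1+(w_j-b_j)s_j$, and (6) follows. ∎

For the next two lemmas, fix $k\ge1$ and a nonempty family $\mathcal A$ of $k$-element subsets of $[N]$. These are the candidate groups. Call a set of users *deficient* if it contains no member of $\mathcal A$. Let $\Gamma$ be the union of the faces of the deficient sets. It is closed, because subsets of deficient sets are deficient.

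**Lemma III.5.** *Suppose there are weights $\theta_j>0$ such that*

$$\sum_{j\in A\setminus C}\theta_j\,(b_jB_C-1)<0\quad\text{for all }A\in\mathcal A\text{ and all deficient ergodic }C.\tag{8}$$

*(a) There is a continuous $Z:\Omega\to[1,\infty]$, infinite exactly on $\Gamma$, and there are constants $c\ge2$ and $\delta,R>0$, such that for $\mathbf x\notin\Gamma$*

$$\begin{aligned}&Z(\mathbf y)\le cZ(\mathbf x)\quad\text{if }y_j\in\{0,x_j,x_j+1\}\text{ for all }j,\\ &\mathsf E_{\mathbf x}|Z(\mathbf X_1)-Z(\mathbf x)|\le c,\\ &\mathsf DZ(\mathbf x)\le-\delta\quad\text{if }Z(\mathbf x)>R.\end{aligned}\tag{9}$$

*(b) Every member of $\mathcal A$ is ergodic.*

*(c) If $t_n\to\infty$ and $Z(\mathbf x_n)$ is bounded, no limit point of $P^{t_n}(\mathbf x_n,\cdot)$ gives mass to $\Gamma$. If $\mathbf X_0\notin\Gamma$, the same holds a.s. for the empirical measures.*

*Proof:* (a) For $A\in\mathcal A$, relations (5) and (8) allow us to apply Lemma III.2 to $\sum_{j\in A}\theta_jg_j$. We obtain an open set $O_A\supseteq\Gamma$ and a continuous $h_A$. We may take the same $\delta$ for all $A$ and, adding a constant, assume $h_A\ge1$. Put

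$$Z_A(\mathbf x)=\sum_{j\in A}\theta_jW_j(x_j)+h_A(\mathbf x),\qquad Z=\min_{A\in\mathcal A}Z_A.$$

Then $Z$ is continuous, and infinite exactly on $\Gamma$. It is bounded by some $R$ on the compact complement of $\bigcap_AO_A$. If $R<Z(\mathbf x)<\infty$ and $A$ attains the minimum at $\mathbf x$, then $\mathsf DZ(\mathbf x)\le\mathsf DZ_A(\mathbf x)\le-\delta$.

The first bound in (9) holds for each $Z_A$ by (2), and hence for $Z$. The second holds because, on each face outside $\Gamma$, $Z$ is a minimum of tame functions.

(b) On $\Omega_A$ we have $Z=Z_A$, so only finitely many states there have $Z\le R$. Foster's theorem applies if $k\ge2$, and singletons are always ergodic.

(c) The set $\{Z>z\}$ is open and contains $\Gamma$. By Lemma A.1 in Appendix A, each of these limit points gives it mass at most $\rho(z)$, where $\rho(z)\to0$ as $z\to\infty$. ∎

The next lemma excludes every larger group, however many users are added.

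**Lemma III.6.** *Suppose that (8) holds and that*

$$b_jB_A>1\quad\text{for all }A\in\mathcal A\text{ and }j\notin A.\tag{10}$$

*Then no set that properly contains a member of $\mathcal A$ is ergodic.*

*Proof:* Otherwise, let $C$ be a minimal such ergodic set. Every ergodic proper subset of $C$ is then deficient or a member of $\mathcal A$.

Define $\tilde g=\mathsf DZ$ outside $\Gamma$, and $\tilde g=-\delta$ on $\Gamma$. It is bounded by (9). Each $\Phi_S$ maps $\Omega\setminus\Gamma$ into itself, so by (4) $\tilde g$ is continuous on that open set. Moreover $\tilde g\le-\delta$ on the neighborhood $\{Z>R\}$ of $\Gamma$. Hence $\tilde g$ is upper semicontinuous, and so is

$$g=\tilde g-\varepsilon\sum_{j\in C}g_j.$$

Let $E\subsetneq C$ be ergodic. If $E$ is deficient, then $\pi_E(g)=-\delta+O(\varepsilon)$, which is negative for small $\varepsilon>0$. If $E\in\mathcal A$, then $\pi_E(\tilde g)=0$ by Lemma III.3(a), and (5) and (10) give

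$$\pi_E(g)=-\varepsilon\sum_{j\in C\setminus E}(b_jB_E-1)<0.$$

Apply Lemma III.2 to $g$ and $\Gamma'=\bigcup_{E\subsetneq C}\Omega_E$, obtaining $h$ and $O$. Since $\Omega_C\cup\Gamma'$ is closed, $\Omega_C\setminus O$ is compact and discrete, hence finite. On $\Omega_C$ the function

$$f=\varepsilon\sum_{j\in C}W_j(x_j)-Z-h$$

is tame, and $\mathsf Df=-(g+\mathsf Dh)>0$ outside that finite set.

Now hold the indexes of a member $A\subsetneq C$ at zero and let another index of $C$ grow. Then $Z$ stays bounded, so $f\to\infty$. This contradicts Lemma III.3(b). ∎

In summary, the window of an outsider drifts down if the active users keep the channel busy less than a fraction $1/b_j$ of the time, and up if they keep it busy more. Under (8) and (10), every limit point of the law of $\mathbf X_t$, and a.s. of the empirical measures, is a mixture of the $\pi_A$ with $A\in\mathcal A$.

## IV. Main Results

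In this section all users have the same law $\beta=1/W$, with limit ratio $b$ in (2). When the $k$-user system is ergodic, we write $\pi_k$, $B_k$ and $\lambda_k$ for its stationary distribution, busy probability and total throughput. Define

$$K=\inf\{k\ge1:\text{the }k\text{-user system is ergodic and }B_k\ge1/b\},\tag{11}$$

with $\inf\emptyset=\infty$. This number depends only on the law.

**Theorem IV.1.** *(a) The system is ergodic for every $N\le K$.*

*(b) Let $N>K$. Assume that $B_K>1/b$, or that $\beta$ is law (1) with $i_0=1$. Then the system is not ergodic and, as $t\to\infty$:*

- *$(X_{(1)}(t),\dots,X_{(K)}(t))$ converges in distribution to the ordered indexes under $\pi_K$;*
- *$X_{(K+1)}(t)\to\infty$ in probability;*
- *the fraction of successful slots converges a.s. to $\lambda_K$.*

*Proof:* Let $\mathcal A$ consist of all sets of $\min(N,K)$ users. A deficient ergodic set $C$ has fewer than $K$ users, so $bB_C<1$ by (11). Thus (8) holds with unit weights, and Lemma III.5(b) proves (a).

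In case (b), no set of more than $K$ users is ergodic. If $B_K>1/b$, this is Lemma III.6. For law (1) with $i_0=1$, we have $B_1=1/b$ and $K=1$. Here (7) gives $g_j=bB-1$ for every $j$, so the difference of two windows has zero drift. It is also tame and unbounded above. By Lemma III.3(b), no set of two or more users is ergodic.

By Lemmas III.1 and III.5(c), all limit points of the law of $\mathbf X_t$, and a.s. of the empirical measures, are mixtures of the $\pi_A$ with $|A|=K$. Sorting is continuous on $\Omega$ and maps all these mixtures to the same law. This proves the first two assertions.

The continuous function $\sum_js_j$ has mean $\lambda_K$ under each such mixture, so its time average tends to $\lambda_K$ a.s. The martingale strong law transfers this to the fraction of successful slots. ∎

The membership of the group is not permanent. Each transmission succeeds with probability at least $\eta$, so every user succeeds infinitely often. It is the size of the group that settles, and we now compute it for two families of laws.

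**Theorem IV.2.** *Suppose that $\beta(i+1)\le\beta(i)/b$ for all $i$. Then $K=\infty$ if $\beta(0)<1/b$, and $K=1$ otherwise. In particular, for law (1) and every $N\ge2$:*

*(a) if $i_0>1$, the system is ergodic and $1-bB_N=(b^{i_0}-b)\lambda_N/N$;*

*(b) if $0<i_0\le1$, then $\Pr(X_{(1)}(t)=0)\to1$, $X_{(2)}(t)\to\infty$ in probability, and the throughput is $b^{-i_0}$ a.s.*

*Proof:* Since $B_1=\beta(0)$, we have $K=1$ if $\beta(0)\ge1/b$. Otherwise $W(0)>b$. The ratio in (7) is at least $b$, so every ergodic $k$-user system satisfies

$$0=\pi_k(g_1)\ge bB_k-1+(W(0)-b)\lambda_k/k>bB_k-1.$$

Hence $K=\infty$. Statements (a) and (b) follow from Theorem IV.1 and (6). ∎

For $N\ge3$ and $1/(N-1)<i_0\le1$, part (b) contradicts the existence of a limiting distribution for $X_{(2)}$ stated in [9, Th. IV.5]. For $0<i_0\le1/(N-1)$, it replaces the unit throughput of [9, Th. IV.6] by $b^{-i_0}$.

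The theorem also shows that a proper group requires some stage at which the backoff is slower than its limiting rate. The simplest such law ignores the first $M$ collisions:

$$\beta(i)=q\,b^{-\max(i-M,0)},\qquad 0<q<1.\tag{12}$$

**Theorem IV.3.** *Put $\gamma_l=1-(1-q)^l$. Suppose that $\gamma_{k-1}<1/b<\gamma_k$ and*

$$(b-1)\,\gamma_{k-1}^{\,M+1}<(1-b\gamma_{k-1})(b\gamma_k-1).\tag{13}$$

*Then law (12) has $K=k$ and $B_K>1/b$. Consequently, for every $b>1$ and $k\ge1$, there is a law under which exactly $k$ users hold the channel, in the sense of Theorem IV.1(b), for all $N>k$.*

*Proof:* With $l<k$ users, $B\le\gamma_l<1/b$ in every state. So $K\ge k$, and the $k$-user system is ergodic by Theorem IV.1(a). It remains to prove $B_k>1/b$.

Let $\phi(i)=\pi_k(x_1=i)\beta(i)$, and let $p=\sum_i\phi(i)$ be the stationary transmission probability of a user. Index $i+1$ is left at every transmission, and is entered only through a collision at index $i$. Thus $\phi(i+1)\le\gamma_{k-1}\phi(i)$, which gives $\sum_{l\ge i}\phi(l)\le\gamma_{k-1}^{\,i}\,p$ for $i\ge1$. Summing by parts,

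$$\begin{aligned}1=\sum_i\phi(i)W(i)&\le pW(0)+p\sum_{i\ge1}\gamma_{k-1}^{\,i}\bigl(W(i)-W(i-1)\bigr)\\&=\frac pq\left(1+\frac{(b-1)\gamma_{k-1}^{\,M+1}}{1-b\gamma_{k-1}}\right)<\frac pq\,b\gamma_k,\end{aligned}$$

where the last step is (13). Next,

$$B(\mathbf x)\ge\frac{\gamma_k}{kq}\sum_{j=1}^k\beta(x_j).$$

Indeed, both sides are affine in each $\beta(x_j)\in[0,q]$, so it suffices to check the vertices of the cube. There the inequality reads $\gamma_l\ge l\gamma_k/k$, which holds by concavity in $l$. Taking means gives $B_k\ge\gamma_kp/q>1/b$.

For the last claim, choose $q$ with $\gamma_{k-1}<1/b<\gamma_k$, and then take $M$ large. ∎

For example, let $b=2$. With $q=3/8$ and $M=2$, condition (13) for $k=2$ reads $27/512<28/512$. The law

$$\tfrac38,\ \tfrac38,\ \tfrac38,\ \tfrac3{16},\ \tfrac3{32},\ \dots$$

therefore admits two users out of any larger population. With $q=1/4$ and $M=4$, exactly three are admitted.

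We turn to the duration of lock-out. As in [9, Ths. IV.3 and IV.4], we observe the system in the slots where a locked-out user transmits.

**Theorem IV.4.** *Under the assumptions of Theorem IV.1(b), let $U$ be a set of $n$ users, $1\le n\le N-K$. Let $T$ be the first slot in which one of them succeeds. Then, from any finite initial state,*

$$\lim_{t\to\infty}\frac{\ln\Pr(T>t)}{\ln t}=-n\kappa,\qquad\kappa=\log_b\frac1{B_K}\in(0,1].$$

*Proof:* Let $V=[N]\setminus U$. Write $\mathbf Y_m$ and $B'$ for the chain and busy probability of system $V$. Take $Z$ and $c$ from Lemma III.5, applied to system $V$ and its $K$-element subsets, and take $\rho$ from Lemma A.1.

Every ergodic set has at most $K$ users, and $B_k<1/b\le B_K$ for $k<K$. Lemma III.1 therefore gives

$$\limsup_{m\to\infty}\ \sup_{\mathbf y}\mathsf E_{\mathbf y}B'(\mathbf Y_m)\le B_K.\tag{14}$$

By Lemma III.5(c), $\mathsf E_{\mathbf y}B'(\mathbf Y_m)\to B_K$ uniformly on $\{Z\le z\}$. Together with Lemma A.1, this yields

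$$\liminf_{m\to\infty}\ \inf_{Z(\mathbf y)\le z}\mathsf E_{\mathbf y}\bigl[B'(\mathbf Y_m)\,\mathbf 1\{Z(\mathbf Y_m)\le z/c\}\bigr]\ge B_K-\rho(z/c).\tag{15}$$

Call a slot *marked* if a user of $U$ transmits in it. A marked slot is *lost* if a second user of $U$, or any user of $V$, also transmits. Then $T$ is the first marked slot that is not lost.

Between marked slots, the indexes of $U$ are frozen and $V$ evolves as system $V$. The wait for the next marked slot is geometric and independent of that evolution. If all indexes of $U$ are at least $L$, the wait tends to infinity in probability, uniformly, as $L\to\infty$. Also, two or more users of $U$ transmit in the next marked slot with probability at most $n^2\sup_{i\ge L}\beta(i)$.

Fix a small $\varepsilon>0$. By (14), (15) and the first bound in (9), we can choose $z\ge Z(\mathbf 0)$ and then $L$ so that, whenever all indexes of $U$ are at least $L$:

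1. the next marked slot is lost with probability at most $B_K+\varepsilon$, and has two or more transmitters from $U$ with probability at most $\varepsilon$;
2. if $Z\le z$, then with probability at least $B_K-\varepsilon$ the next marked slot is lost and $Z\le z$ just after it.

Up to time $T$, the index of $j\in U$ agrees with a counter $\hat X_j$ that moves from $i$ to $i+1$ with probability $\beta(i)$ and is never reset. Put $\ell=\log_bt$. Call an event *negligible* if its probability decays faster than every power of $t$.

*Upper bound.* Fix $1<a<1/B_K$, and take $\varepsilon$ so small that $a(B_K+\varepsilon)+\varepsilon a^n\le1$. Let $t_0=\lceil t^\varepsilon\rceil$. By Lemma B.1 in Appendix B, outside a negligible event every $j\in U$ satisfies

$$L\le\hat X_j(t_0)\le2\varepsilon\ell,\qquad\hat X_j(t)\ge(1-\varepsilon)\ell.$$

Condition on a history up to time $t_0$ in which $T\ge t_0$ and the bounds at $t_0$ hold. By property 1,

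$$a^{\sum_{j\in U}X_j}\,\mathbf 1\{\text{no user of }U\text{ has yet succeeded}\},$$

observed at $t_0$ and just after each subsequent marked slot, is a nonnegative supermartingale. It starts at no more than $a^{2\varepsilon n\ell}$. If $T>t$ and the bounds at $t$ hold, it reaches $a^{(1-\varepsilon)n\ell}$. The maximal inequality gives $\Pr(T>t)\le t^{-(1-3\varepsilon)n\log_ba}$, up to a negligible term. Let $\varepsilon\to0$ and then $a\to1/B_K$.

*Lower bound.* With positive probability, all users collide $L$ times and then each user of $V$ transmits alone. After that, property 2 can be applied repeatedly. So the first $m$ marked slots are all lost with probability at least $c'(B_K-\varepsilon)^m$, where $c'>0$ does not depend on $m$.

Take $m=\lceil(1+\varepsilon)n\ell\rceil$. If these slots are all lost and yet $T\le t$, then some $\hat X_j(t)\ge(1+\varepsilon)\ell$, which is negligible by Lemma B.1. Hence

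$$\liminf_{t\to\infty}\frac{\ln\Pr(T>t)}{\ln t}\ge(1+\varepsilon)\,n\log_b(B_K-\varepsilon).$$

Let $\varepsilon\to0$. ∎

The mean of $T$ is thus finite if $n\kappa>1$ and infinite if $n\kappa<1$. For law (1) with $0<i_0\le1$ we have $\kappa=i_0$, and $n=N-r+1$ gives the thresholds $1/(N-r+1)$ of [9]. These thresholds govern how soon one of $n$ outsiders succeeds. Such a success can change who holds the channel, but in the long run it does not change how many do.

Practical protocols have a largest backoff stage. Their chain is finite and hence ergodic, but the group is still visible in its stationary distribution.

**Corollary IV.1.** *Under the assumptions of Theorem IV.1(b), suppose that indexes are not increased beyond $m$. As $m\to\infty$ with $N$ fixed, the stationary distribution converges to the uniform mixture of the $\pi_A$ with $|A|=K$, and the throughput tends to $\lambda_K$.*

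*Proof:* The capped transition differs from the original one only if a user with index $m$ transmits. This has probability at most $N\beta(m)\to0$, so limit points of the stationary distributions are invariant for $P$.

For large $m$ we have $W(m)\le W(m+1)$, so the cap does not increase the drift of any window. It changes the drift of each $h_A$ in Lemma III.5 by $O(\beta(m))$. Thus (9) holds for the capped chain with $\delta/2$ in place of $\delta$, and with constants independent of $m$. By Lemma A.1, the limit points give no mass to $\Gamma$. They are therefore mixtures of the $\pi_A$ with $|A|=K$, and symmetry makes the weights equal. ∎

## V. General Populations

We now give each user its own geometric law, $W_j(i)=w_jb_j^{\,i}$. The condition $w_j>b_j$ says that the offset of user $j$ exceeds one. Assume

$$b_1\le b_2\le\dots\le b_N,\qquad w_1>1,\qquad w_j>b_j\ \text{ for }j\ge2.\tag{16}$$

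In this section, $K$ is the least $k\in\{1,\dots,N-1\}$ such that $[k]$ is ergodic and $b_{k+1}B_{[k]}\ge1$. If there is none, $K=N$.

**Theorem V.1.** *Under (16), the set $[K]$ is ergodic. Assume also that $K=N$ or $b_{K+1}B_{[K]}>1$. Then $(X_1(t),\dots,X_K(t))$ converges in distribution to $\pi_{[K]}$, and all other indexes diverge in probability. Each user $j$ has a.s. a deterministic long-run throughput $\sigma_j$, which satisfies*

$$(w_j-b_j)\,\sigma_j=1-b_jB_{[K]}\quad(j\le K),\qquad\sigma_j=0\quad(j>K).\tag{17}$$

*Proof:* Take $\mathcal A=\{[K]\}$. Let $C$ be deficient and ergodic, and let $j$ be the least element of $[K]\setminus C$. We claim that $b_jB_C<1$.

If $C=[j-1]$, this follows from the definition of $K$, or from $B_\emptyset=0$ when $j=1$. Otherwise $C$ contains some $l>j$, and (6) and (16) give

$$b_jB_C\le b_lB_C=1-(w_l-b_l)\,\pi_C(s_l)<1.$$

Take the weights $\theta_l=\varepsilon^l$. For small $\varepsilon$, the term with index $j$ dominates the sum in (8), for each of the finitely many $C$. So (8) holds and $[K]$ is ergodic.

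The additional assumption gives (10), because the bases are nondecreasing. By Lemmas III.1, III.5 and III.6, the law of $\mathbf X_t$, and a.s. the empirical measures, converge to $\pi_{[K]}$. The martingale strong law gives $\sigma_j=\pi_{[K]}(s_j)$, and (6) gives (17). ∎

**Corollary V.1.** *(a) If all users have base $b$ and all $w_j>b$, the system is ergodic and*

$$\frac{\sigma_j}{\sigma_1+\dots+\sigma_N}=\frac{(w_j-b)^{-1}}{\sum_{l=1}^N(w_l-b)^{-1}}.$$

*(b) If all users have base $b$ and $1<w_1<b<w_j$ for $j\ge2$, then user 1 has throughput $1/w_1$ and all others have throughput zero.*

*(c) Let $n$ users have base $b$ and initial window $w>b$. Let any number of further users have $w_j>b_j\ge b'>b$. If $n>(w-b)/(b'-b)$, all the further users have throughput zero.*

*Proof:* (a) By (6), every ergodic $[k]$ has $bB_{[k]}<1$. So $K=N$, and the right side of the first equation in (17) does not depend on $j$.

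(b) Here $bB_{\{1\}}=b/w_1>1$, so $K=1$.

(c) By (a), the set $[n]$ is ergodic and $K\ge n$. By symmetry, $\pi_{[n]}(s_1)\le B_{[n]}/n$. Then (6) gives

$$1\le\Bigl(b+\frac{w-b}{n}\Bigr)B_{[n]}<b'B_{[n]}.$$

Theorem V.1 applies with $K=n$. ∎

For example, in the setting of (a) with $b=2$, a user with initial window 4 obtains exactly three times the throughput of a user with initial window 8. This holds whatever the number of other users and their initial windows above 2.

## VI. Conclusions

For saturated users with an asymptotically exponential backoff law, and apart from a tie, the number of users that hold the channel is $\min(N,K)$, where $K$ depends only on the law. The geometric law with positive offset admits one user or all of them, whereas a postponed backoff admits any prescribed number. For geometric laws with offsets above one, and again apart from a tie, users are admitted in increasing order of base, and their throughputs satisfy an exact linear relation.

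We have resolved the tie $B_K=1/b$ only for identical users with the geometric law. The other ties remain open, as does the effect of a finite $K$ on a system with queues.

## Appendix A

The moment bound in the following proof uses the method of [17].

**Lemma A.1.** *Let $Z\ge1$ be a finite function of a Markov chain, and put $Z_t=Z(\mathbf X_t)$. Suppose that, from every state, $Z_1\le cZ_0$ and $\mathsf E|Z_1-Z_0|\le c$, where $c\ge2$. Suppose also that $\mathsf DZ\le-\delta<0$ on $\{Z>R\}$. Then there is a function $\rho$, depending only on $c,\delta,R$, with $\rho(z)\to0$ as $z\to\infty$, such that*

$$\Pr\nolimits_{\mathbf x}(Z_t>z)\le\frac{Z(\mathbf x)}{\delta t}+\rho(z),\qquad\limsup_{t\to\infty}\frac1t\sum_{u<t}\mathbf 1\{Z_u>z\}\le\rho(z)\quad\text{a.s.}$$

*Proof:* Let $\tau$ be the hitting time of $F=\{Z\le R\}$. The drift condition gives $\mathsf E_{\mathbf x}\tau\le Z(\mathbf x)/\delta$.

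The increment $\xi=Z_{t+1}-Z_t$ satisfies $|\xi|\le cZ_t$, so its conditional second moment is at most $c^2Z_t$. On $\{t<\tau\}$, the variable $\xi+\delta/2$ has conditional mean at most $-\delta/2$, and its conditional second moment is no larger than that of $\xi$.

Put $H_t=Z_t+\delta t/2$ and $\varepsilon=\min\{1,\delta/(2c^2)\}$. For $v\ge-1$,

$$(1+v)^{1+\varepsilon}\le(1+v)(1+\varepsilon v)=1+(1+\varepsilon)v+\varepsilon v^2.$$

Hence, before $\tau$, the drift of $H_t^{1+\varepsilon}$ is at most $H_t^\varepsilon(-\delta/2+\varepsilon c^2)\le0$. It follows that $\mathsf E_{\mathbf x}(\delta\tau/2)^{1+\varepsilon}\le Z(\mathbf x)^{1+\varepsilon}$. One step from $F$ leads to $Z\le cR$. So the return time $\tau^+$ to $F$ satisfies $\mathsf E_{\mathbf y}(\tau^+)^{1+\varepsilon}\le c'$ for all $\mathbf y\in F$, with $c'$ depending only on $c,\delta,R$.

Let $m\ge1$. If $Z_t>Rc^m$, then either $\tau>t$, or the last visit to $F$ was at a time $t-n$ with $n>m$. Therefore

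$$\Pr\nolimits_{\mathbf x}(Z_t>Rc^m)\le\frac{Z(\mathbf x)}{\delta t}+\sum_{n>m}\frac{c'}{n^{1+\varepsilon}}\le\frac{Z(\mathbf x)}{\delta t}+\frac{c'}{\varepsilon m^\varepsilon}.$$

For the time average, let $\tau_1,\tau_2,\dots$ be the lengths of the successive return periods. Period $k$ contains at most $\tau_k\mathbf 1\{\tau_k>m\}$ instants with $Z>Rc^m$. These variables are bounded in $L^{1+\varepsilon}$ and have conditional means at most $c'm^{-\varepsilon}$. At most $t$ periods begin before time $t$. By the martingale strong law, the upper time fraction is a.s. at most $c'm^{-\varepsilon}$.

Take $\rho(z)=c'/(\varepsilon m^\varepsilon)$ with $m=\lfloor\log_c(z/R)\rfloor$ when $z\ge cR$, and $\rho(z)=1$ otherwise. ∎

## Appendix B

The index of a user that never succeeds is a variant of Morris's approximate counter [18].

**Lemma B.1.** *Let $\beta$ satisfy (2) with limit $b$. Let $\hat X$ start at a fixed value and move from $i$ to $i+1$ with probability $\beta(i)$ in each slot, staying put otherwise. For every $\varepsilon\in(0,1)$, the probability that $|\hat X(t)-\log_bt|\ge\varepsilon\log_bt$ decays faster than every power of $t$.*

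*Proof:* Put $\ell=\log_bt$, with $t$ large. By (2), $\beta(i)=b^{-i+o(i)}$. The holding times at the different levels are independent and geometric.

If $\hat X(t)\le(1-\varepsilon)\ell$, some level $i\le(1-\varepsilon)\ell$ has a holding time of at least $t/(\ell+1)$. All such levels have $\beta(i)\ge t^{-1+\varepsilon/2}$. The probability is thus at most $(\ell+1)\exp\bigl(1-t^{\varepsilon/2}/(\ell+1)\bigr)$.

If $\hat X(t)\ge(1+\varepsilon)\ell$, every level in $[(1+\varepsilon/2)\ell,(1+\varepsilon)\ell)$ has a holding time of at most $t$. For each of them this has probability at most $t\beta(i)\le t^{-\varepsilon/4}$. There are at least $\varepsilon\ell/2-1$ such levels, and independence completes the proof. ∎
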